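# Exact Identifiability of Local Feature Relevance in Gaussian Mixtures via Leave-One-Out Separation

Claude

*Autonomous unpublished manuscript*

In a Gaussian mixture with local feature relevance, each coordinate of an observation comes either from its cluster or from a background. The identifiability theorem of Toussile and Fotso requires a known diagonal Gaussian background, a known number of clusters, and active variables whose univariate laws differ from the background and between clusters. We replace their conditions by a single one, leave-one-out separation, and prove that it is necessary and sufficient for identifiability at all weights and activation rates. The number of clusters may be unknown, and variables may be relevant through their correlations alone. The same characterization holds when the backgrounds are unknown, cluster-specific products of arbitrary distributions, which are then identified as well. It yields a strongly consistent selection of the clusters and their supports. Finally, we determine exactly when a shared diagonal Gaussian background is identified, and give a sufficient condition for a full-covariance one.

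**Keywords:** Gaussian Mixture Models, Identifiability, Variable Selection, Semiparametric Mixtures, Cellwise Contamination, Asymmetric Codes.

## 1 Introduction

Feature saliency models let each variable follow either a cluster distribution or a background, with a probability that is global (Law et al., 2004) or cluster-specific (Li et al., 2009). Toussile and Fotso (2026) combined cluster-specific activation with full covariance matrices. The same mechanism appears in robust statistics as independent cellwise contamination (Alqallaf et al., 2009), and Zaccaria et al. (2025) study cellwise outliers in mixtures. Activation rates can be read as measures of relevance only if the distribution of the data determines them.

Two lines of work bear on this question. The first starts from the linear independence of Gaussian densities (Yakowitz and Spragins, 1968). It contains the result closest to ours, Proposition 2.7 of Toussile and Fotso (2026), which gives four sufficient conditions when the background is known, Gaussian and diagonal. These conditions exclude variables that matter only through their correlations. They also exclude any two clusters that have the same univariate law on a common active variable.

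The second line concerns mixtures of product distributions. Bernoulli mixtures are not identifiable in general (Gyllenberg et al., 1994). Positive results hold for generic parameters (Allman et al., 2009), or when $2K-1$ variables each separate all $K$ components (Tahmasebi et al., 2018). Nonparametric versions rely on linear independence of the marginals (Allman et al., 2009) or, when dependent components are present, on a no-cancellation hypothesis (Kanamori et al., 2026).

In this paper, we find the weakest condition on the supports and Gaussian parameters that guarantees identifiability at all weights and rates. Delete at most one variable from a cluster, and discard the coordinates that can then pass for background. The condition is that all the Gaussian laws so obtained are distinct. Theorem 3.2 proves this for a known Gaussian background, and also for unknown product backgrounds with no assumption on their factors. The competing parameter need not satisfy the condition, and its number of clusters is free.

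We keep from Toussile and Fotso the idea of reading the clusters from the maximal Gaussian components, and from the literature on product mixtures the use of multilinear moments. We add two ingredients. A triangular inversion handles components shared by several clusters. A linear independence lemma separates correlated Gaussians from arbitrary product distributions.

Section 2 sets out the model. Section 3 states the characterization and its consequences. Section 4 treats an unknown shared Gaussian background, and Section 5 discusses what remains open. All proofs are in the appendices.

## 2 Gaussian Mixtures with Local Feature Relevance

This section introduces the model under two assumptions on the background. It then isolates the part of the latent structure that the data reveal.

### 2.1 Notation

Let $[J]=\{1,\dots,J\}$. For a distribution $F$, we write $F[S]$ for its marginal on a set $S$ of coordinates, and $F[j]$ for $F[\{j\}]$. The symbol $\otimes$ denotes the independent product of laws on disjoint sets of coordinates.

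**Definition 2.1 (Pattern).** *A pattern $H$ is a non-degenerate Gaussian distribution on a set of coordinates $V(H)\subseteq[J]$, possibly empty. Its size is $|H|=|V(H)|$. We write $H\preceq G$ if $H$ is a marginal of $G$, and $H\prec G$ if moreover $H\ne G$. A coordinate of $H$ is isolated if it is uncorrelated with all the other coordinates of $H$.*

We put $H-j=H[V(H)\setminus\{j\}]$. Thus $H-j=H$ when $j\notin V(H)$, and in particular for the dummy index $j=0$.

### 2.2 Generative Model and Background Settings

A parameter $\theta$ consists of an integer $K\ge1$ and, for each cluster $k\le K$:

- a weight $\omega_k>0$, with $\sum_k\omega_k=1$;
- a pattern $G_k$, whose coordinate set $\mathcal A_k=V(G_k)$ is the support of the cluster;
- activation rates $\gamma_{k,j}\in(0,1]$ for $j\in\mathcal A_k$, with $\gamma_{k,j}=0$ otherwise;
- a background distribution $F_k$ on $\mathbb R^J$.

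A cluster $z=k$ is drawn with probability $\omega_k$. An active set $S$ then receives each variable $j$ independently with probability $\gamma_{k,j}$. Finally, $y$ is drawn from $G_k[S]\otimes F_k[S^c]$. The law of $y$ is

$$
P_\theta=\sum_{k=1}^K\omega_k\sum_{S\subseteq\mathcal A_k}\ \prod_{j\in S}\gamma_{k,j}\prod_{j\in\mathcal A_k\setminus S}(1-\gamma_{k,j})\ \ G_k[S]\otimes F_k[S^c]. \tag{1}
$$

**Assumption 2.2 (Background Settings).** *In Sections 2 and 3, all parameters belong to one fixed setting among the following.*

**(G)** *Every $F_k$ equals a known non-degenerate Gaussian $F_0=\mathcal N(\mu_0,\Sigma_0)$. If a variable $j\in\mathcal A_k$ is not isolated in $F_0$, then $G_k[j]\ne F_0[j]$.*

**(N)** *Each $F_k=\bigotimes_jF_{k,j}$ is a product of unknown and arbitrary probability distributions on $\mathbb R$.*

When $\Sigma_0$ is diagonal, the second sentence of (G) is vacuous, and (G) is the setting of Proposition 2.7 of Toussile and Fotso (2026). Setting (N) allows heavy tails, skewness, atoms, and backgrounds that are themselves Gaussian mixtures. It includes the case of a shared unknown product background.

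Two parameters are *equivalent* if, after relabelling the clusters, they have the same $K$, weights, patterns and rates. In setting (N), they must also have the same $F_{k,j}$ whenever $\gamma_{k,j}<1$. The remaining $F_{k,j}$ do not enter (1).

### 2.3 The Visible Part of an Observation

**Definition 2.3 (Hidden Coordinates and Trace).** *In setting (G), a coordinate $j$ of a pattern $H$ is hidden if it is isolated and $H[j]=F_0[j]$. In setting (N), it is hidden if it is isolated. A pattern is visible if it has no hidden coordinate. The trace $\tau(H)$ is the marginal of $H$ on its non-hidden coordinates.*

Deleting isolated coordinates does not change the status of the others, so $\tau(H)$ is visible. A coordinate hidden in $G$ is hidden in every marginal of $G$ that contains it. Hence

$$
H\preceq G\iff H\preceq\tau(G)\qquad\text{for every visible }H. \tag{2}
$$

**Proposition 2.4 (Identifiability of the Trace).** *Let $T=\tau(G_z[S])$. In both settings, $P_\theta$ determines the joint law of $(T,y)$.*

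The proof is given in Appendix A. In setting (N), the proposition says that no combination of product backgrounds can imitate or cancel a correlated Gaussian block.

## 3 Identifiability of the Activation Structure

### 3.1 Leave-One-Out Separation

For $0\le j\le J$, write $G_{k,j}=\tau(G_k-j)$.

**Definition 3.1 (Leave-One-Out Separation).** *The patterns $G_1,\dots,G_K$ are separated if the $K+\sum_k|\mathcal A_k|$ traces*

$$
G_{k,j},\qquad 1\le k\le K,\quad j\in\mathcal A_k\cup\{0\},
$$

*are pairwise distinct. A parameter is separated if its patterns are.*

A cluster can always be split into two identical copies, so uniqueness among all parameters requires a notion of parsimony. Let $c_d(\theta)$ be the number of clusters with $|\mathcal A_k|=d$. The *complexity* of $\theta$ is

$$
c(\theta)=\big(c_J(\theta),c_{J-1}(\theta),\dots,c_0(\theta)\big),
$$

and complexities are ordered lexicographically.

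**Theorem 3.2 (Exact Identifiability of the Activation Structure).** *Fix setting (G) or (N), and patterns $G_1,\dots,G_K$ allowed in that setting. The following statements are equivalent.*

*(i) The patterns are separated.*

*(ii) For every parameter $\theta$ with these patterns, every parameter $\theta'$ with $P_{\theta'}=P_\theta$ and $c(\theta')\le c(\theta)$ is equivalent to $\theta$. Here $\theta'$ may have any patterns and any number of clusters.*

*(iii) Any two parameters that have these patterns, all rates below $1$, and the same distribution have the same weights and rates up to relabelling.*

The proof is detailed in Appendix B. Separation therefore implies the strong property (ii), and without it even the weak property (iii) fails. The proof shows that there are exactly three obstructions.

1. **A hidden variable.** Its rate can be varied freely. In setting (G), this is Proposition 2.7(i) of Toussile and Fotso (2026).
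2. **A hidden pair.** Each of two variables becomes hidden when the other is deleted. Their rates can be varied with their product held fixed.
3. **A trace shared by two clusters.** For suitable values of the other parameters, mass can be moved from one cluster to the other. Toussile and Fotso observed the case of two one-variable supports.

**Corollary 3.3 (Uniqueness and Minimality).** *Let $\theta$ be separated, and let $P_{\theta'}=P_\theta$.*

*(i) If $\theta'$ is separated, it is equivalent to $\theta$. In particular, $K'=K$.*

*(ii) Suppose that $G_k\not\preceq G_l$ for all $k\ne l$. Then, with no condition on $\theta'$, there is an injection $\pi$ such that $G_k\preceq G'_{\pi(k)}$ for all $k$. Among the parameters with law $P_\theta$, the quantity*

$$
K+\sum_{k}\Big[3|\mathcal A_k|+\tbinom{|\mathcal A_k|}{2}\Big] \tag{3}
$$

*is minimized by $\theta$, uniquely up to equivalence.*

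The sum in (3) is the parameter count penalized by Toussile and Fotso.

### 3.2 Comparison with the Earlier Conditions

Proposition 2.7(ii) of Toussile and Fotso (2026) assumes setting (G) with $\Sigma_0$ diagonal and $K'=K$. In our notation, it asks both parameters to satisfy four conditions:

- **(a)** every support is non-empty;
- **(b)** $G_k[j]\ne F_0[j]$ for all $j\in\mathcal A_k$;
- **(c)** no two clusters have a common non-empty marginal;
- **(d)** at most one support is a singleton.

These conditions imply separation. By (b), no coordinate is ever hidden, so $G_{k,j}=G_k-j$, and the traces of one cluster have distinct coordinate sets. By (c), a trace common to two clusters is empty. By (a), both supports would then be singletons, contrary to (d).

Corollary 3.3(i) therefore contains the earlier result, and extends it to unknown $K$ and to every $\Sigma_0$. Conditions (a) and (c) also give the hypothesis of Corollary 3.3(ii). The following cases lie outside the earlier result.

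**Example 3.4 (Relevance through Correlations Alone).** Let all clusters have the same support, of size at least three. Let every active variable have the mean and variance of a diagonal Gaussian background. Give cluster $k$ a constant correlation $\rho_k$, the $\rho_k$ being distinct and nonzero. Condition (b) fails for every active variable, and (c) fails for every pair of clusters. The patterns are nevertheless separated in both settings, since each trace keeps at least two coordinates and so displays $\rho_k$.

**Example 3.5 (Shared Markers).** In setting (G), let $G_k=G[\mathcal A_k]$ for a single Gaussian $G$ with $G[j]\neq F_0[j]$ for all $j$. The clusters then differ only in which variables they activate, and how often. Conditions (a), (c) and (d) force disjoint supports and $K\le(J+1)/2$.

Separation says instead that the supports form a code correcting one asymmetric error. Following Varshamov and Tenengolts (1965), take all sets $A$ with $\sum_{i\in A}i\equiv r\pmod{J+1}$. For $j\in A\cup\{0\}$, the sum of the elements of $A\setminus\{j\}$ determines $j$, and hence $A$. For some $r$, this gives

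$$
K\ge 2^J/(J+1)
$$

clusters, identified at all weights and rates. Codes have been used before to compute dimensions of secant varieties (Catalisano et al., 2002; see also Draisma, 2008), which corresponds to local identifiability at generic parameters.

**Example 3.6 (Arbitrary Backgrounds).** In setting (N), fix supports of size at least three. For almost all covariance matrices, no covariance vanishes and no two clusters share a non-empty marginal, so the patterns are separated. The base simulation design of Toussile and Fotso, with disjoint supports of size four and autoregressive correlation $\rho\ne0$, is separated for the same reasons. It thus remains identifiable under their Student and exponential backgrounds, even when the form of the background is unknown.

### 3.3 Consistent Selection

Because Theorem 3.2(ii) does not require the competitor to be separated, it passes to limits of estimators. For $\epsilon>0$, let $\Theta_\epsilon$ be the set of parameters with:

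- weights at least $\epsilon$, and nonzero rates in $[\epsilon,1-\epsilon]$;
- pattern means of norm at most $1/\epsilon$, and pattern covariance eigenvalues in $[\epsilon,1/\epsilon]$.

Given $n$ independent observations, let $D_n(\theta')$ be the supremum distance between the empirical distribution function and that of $P_{\theta'}$. Let $\hat\theta_n$ be any parameter of least complexity in

$$
\{\theta'\in\Theta_\epsilon:\ D_n(\theta')\le n^{-1/3}\},
$$

chosen arbitrarily if this set is empty.

**Corollary 3.7 (Strong Selection Consistency).** *Consider setting (N), or setting (G) with $\Sigma_0$ diagonal. Suppose that the true parameter $\theta\in\Theta_\epsilon$ is separated. Almost surely, and up to relabelling, $\hat\theta_n$ has the true number of clusters and the true supports for all large $n$. Its weights, rates, means and covariances converge to the true ones, and its backgrounds converge weakly to the true ones.*

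The proofs of both corollaries are in Appendix B.

## 4 Identifiability of a Shared Gaussian Background

In setting (N), separation requires every active variable to be correlated with another one. If the unknown background is shared and Gaussian, correlations are no longer needed.

Let $\mathcal C$ be the class of all parameters, with any $K$, whose clusters share one non-degenerate Gaussian background and whose rates are all below $1$. The bound on the rates cannot be removed: with all rates equal to $1$, every finite Gaussian mixture has the form (1) for every background.

For $\theta\in\mathcal C$ with background $F_0$, traces are taken as in setting (G) relative to $F_0$. An *alternative* is a pair $(j,a)$, where $a\ne F_0[j]$ is a pattern on $\{j\}$.

**Theorem 4.1 (Identifiability of the Background).** *Let $\theta\in\mathcal C$.*

*(i) Suppose that $\Sigma_0$ is diagonal. Some $\theta'\in\mathcal C$ with a diagonal background $F'_0\ne F_0$ satisfies $P_{\theta'}=P_\theta$ if and only if there is an alternative $(j,a)$ such that*

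$$
\text{for every }k\text{ there is }l\text{ with }\ G_{k,j}\otimes a\preceq G_l. \tag{4}
$$

*(ii) Let $\Sigma_0$ be arbitrary. Suppose that $\theta$ satisfies (b), and that there is no alternative $(j,a)$ such that*

$$
\text{for every }k\text{ there is }l\text{ with }\ G_k-j\preceq G_l\ \text{ and }\ a\preceq G_l. \tag{5}
$$

*Then every $\theta'\in\mathcal C$ with $P_{\theta'}=P_\theta$ has background $F_0$.*

*(iii) The hypotheses of (ii) hold under (a)–(d) if $K\ge3$, or if $K=2$ and neither support is a singleton.*

The proof is given in Appendix C. For separated patterns, (4) is impossible as soon as each variable lies outside the support of some $\preceq$-maximal cluster. Part (iii) shows that, with rates below $1$ and at least three clusters, the earlier proposition needs its background to be neither known nor diagonal.

## 5 Discussion and Concluding Remarks

Identifiability at all weights and rates is decided by comparing $K+\sum_k|\mathcal A_k|$ Gaussian marginals. Passing from a known background to arbitrary unknown product backgrounds changes only which coordinates count as hidden.

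**Limitations.** First, a non-separated family may still be identifiable at particular weights and rates. That finer question contains the identifiability of Bernoulli mixtures, obtained when all patterns coincide, and we do not settle it. Second, the necessity of separation in setting (N) uses cluster-specific backgrounds; for a shared nonparametric background we prove only sufficiency. Third, setting (G) omits active variables that have the background marginal while being correlated with other variables under the background. Fourth, the estimator of Corollary 3.7 comes with no efficient algorithm.

**Perspectives.** Natural next questions are the rates of estimation in setting (N) and the treatment of dependent nonparametric backgrounds. Corollary 3.7 uses a minimum-distance rule, so it leaves open whether the penalized classification criterion of Toussile and Fotso selects consistently.

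## A Auxiliary Lemma and Proof of Proposition 2.4

We use the following result of Yakowitz and Spragins (1968): finitely many distinct non-degenerate Gaussian densities on $\mathbb R^d$ are linearly independent.

**Lemma A.1 (Linear Independence over Sums of Products).** *Let $\mathcal R_d$ be the space of finite sums of products $f_1(y_1)\cdots f_d(y_d)$ of real-analytic functions on $\mathbb R$. Let $q_1,\dots,q_R$ be distinct quadratic forms on $\mathbb R^d$ without square terms. If $\sum_re^{q_r}g_r=0$ with $g_r\in\mathcal R_d$, then every $g_r$ is zero.*

### A.1 Proof of Lemma A.1

*Proof.* We use induction on $d$. For $d=1$, the only such form is zero, and the claim is trivial. Let $d\ge2$.

**Step 1: Separating the First Variable.** Write $y=(x,v)$ with $x\in\mathbb R$, and $q_r(y)=x\,\ell_r(v)+\tilde q_r(v)$. Let $\lambda_1,\dots,\lambda_L$ be the distinct linear forms among the $\ell_r$.

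Let $f_1,\dots,f_p$ be a basis of the span of all the factors in $x$ that occur in the $g_r$. We may assume $p\geq1$. Then $g_r=\sum_bf_b(x)g_{r,b}(v)$ with $g_{r,b}\in\mathcal R_{d-1}$, and the hypothesis becomes

$$
\sum_{i=1}^L\sum_{b=1}^pe^{x\lambda_i(v)}f_b(x)\,h_{i,b}(v)=0,
\qquad h_{i,b}=\sum_{r:\,\ell_r=\lambda_i}e^{\tilde q_r}g_{r,b}. \tag{6}
$$

**Step 2: A Nonzero Determinant.** Choose $u$ at which the $\lambda_i$ take distinct values, and relabel so that $\lambda_1(u)<\dots<\lambda_L(u)$. By analyticity, the $f_b$ are linearly independent on every interval. We can therefore choose sets $X_i\subset(i,i+1)$ of $p$ points such that $\delta(X_i)\ne0$, where $\delta(X)=\det(f_b(x))_{x\in X,\,b\le p}$.

Let $D(v)$ be the determinant with rows indexed by $x\in\bigcup_iX_i$, columns indexed by $(i,b)$, and entries $e^{x\lambda_i(v)}f_b(x)$. Laplace expansion along the $L$ blocks of columns gives

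$$
D(tu)=\sum_{(Y_1,\dots,Y_L)}\pm\prod_i\delta(Y_i)\ \exp\Big(t\sum_i\lambda_i(u)\sum_{x\in Y_i}x\Big),
$$

where the sum runs over ordered partitions of the rows into sets of size $p$.

Any partition other than $(X_1,\dots,X_L)$ has points $x\in Y_i$ and $x'\in Y_{i'}$ with $i<i'$ and $x>x'$. Exchanging them strictly increases the coefficient of $t$. Thus $(X_1,\dots,X_L)$ is the unique maximizer of that coefficient, and its term is nonzero. Hence $D(tu)\ne0$ for large $t$.

**Step 3: Conclusion.** The function $D$ is analytic and not identically zero, so it is nonzero on a dense set. On that set, (6) forces all $h_{i,b}(v)=0$. By continuity, the $h_{i,b}$ vanish everywhere. For fixed $i$, the forms $\tilde q_r$ with $\ell_r=\lambda_i$ are distinct, so the induction hypothesis gives $g_{r,b}=0$ for all $r$ and $b$. □

### A.2 Proof of Proposition 2.4 (Identifiability of the Trace)

*Proof.* **Setting (G).** For a pattern $H$, put $\Phi(H)=H\otimes F_0[V(H)^c]$. A hidden coordinate of $G_z[S]$ has the background marginal, so it is isolated in $F_0$ by Assumption 2.2. Moving it from the active block to the background leaves the law unchanged. Therefore

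$$
G_z[S]\otimes F_0[S^c]=\Phi(T). \tag{7}
$$

The pattern $T$ can be recovered from $\Psi=\Phi(T)$ by a rule that does not involve $\theta$. Namely, $j\in V(T)$ if and only if $\Psi[j]\ne F_0[j]$, or $j$ is isolated in $F_0$ but not in $\Psi$. Indeed, a coordinate outside $V(T)$ has neither property. A coordinate of $T$ with the background marginal is isolated in $F_0$ by Assumption 2.2, and is not isolated in $T$ because $T$ is visible. Finally, $T=\Psi[V(T)]$.

Hence $P_\theta=\sum_H\mathbb P(T=H)\,\Phi(H)$ is a mixture of distinct Gaussians, and linear independence determines the law of $T$. By (7), the law of $y$ given $T=H$ is $\Phi(H)$.

**Setting (N).** Given $(z,S)$, the law of $y$ is the product of $T$ and of univariate laws on the coordinates outside $V(T)$. Convolve the measure $\mathbb P(T=H,\ y\in\cdot)$ with $\mathcal N(0,I_J)$. The result has a density of the form

$$
\varphi_H(y_{V(H)})\,u_H(y_{V(H)^c}).
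$$

Here $\varphi_H$ is the Gaussian density with the mean of $H$ and covariance $\Sigma_H+I$, where $\Sigma_H$ is the covariance of $H$. The factor $u_H$ is a finite sum of products of univariate functions. These are real-analytic, as Gaussian convolutions of probability measures.

If $P_\theta=P_{\theta'}$, we obtain a finite relation over visible patterns,

$$
\sum_H\varphi_H\,(u_H-u'_H)=0.
$$

Each $\varphi_H$ equals $e^{q_H}$ times a product of univariate analytic functions, where

$$
q_H(y)=-\sum_{i<j}\Lambda_{ij}y_iy_j,\qquad \Lambda=(\Sigma_H+I)^{-1}.
$$

A row of $\Lambda$ vanishes off the diagonal exactly when the same row of $\Sigma_H$ does. Since $H$ has no isolated coordinate, the variables occurring in $q_H$ are exactly those of $V(H)$.

By Lemma A.1, for each form $q$,

$$
\sum_{H:\,q_H=q}\varphi_H\,(u_H-u'_H)=0.
$$

All patterns in this sum have the same coordinate set $V$. If $V$ is empty, there is only one term. Otherwise, fixing $y_{V^c}$ gives a linear relation among distinct Gaussian densities on $\mathbb R^V$. In both cases, $u_H=u'_H$ for every $H$.

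Gaussian convolution is injective on finite measures, because the Gaussian characteristic function has no zero. The measures $\mathbb P(T=H,\ y\in\cdot)$ therefore agree under $\theta$ and $\theta'$. □

## B Proofs of Section 3

### B.1 Proof of Theorem 3.2: (i) Implies (ii)

*Proof.* We identify a family of moments, invert it by descending size, and then recover the backgrounds. Note first that every $G_k$ is visible, since a hidden coordinate $j$ would give $G_{k,j}=G_{k,0}$. Thus $G_{k,0}=G_k$.

**Step 1: Identified Moments.** Let $H$ be visible. By (2), the event $H\preceq T$ occurs exactly when $H\preceq G_z$ and $V(H)\subseteq S$. Hence

$$
m(H):=\mathbb P(H\preceq T)=\sum_{k:\,H\preceq G_k}\omega_k\prod_{j\in V(H)}\gamma_{k,j}. \tag{8}
$$

By Proposition 2.4, these numbers are the same for $\theta$ and $\theta'$.

Put $w_k=\omega_k\prod_{j\in\mathcal A_k}\gamma_{k,j}>0$ and $W(H)=\sum_{k:\,G_k=H}w_k$. Then (8) reads

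$$
m(H)=W(H)+\sum_{k:\,H\prec G_k}w_k\prod_{j\in\mathcal A_k\setminus V(H)}\gamma_{k,j}^{-1}. \tag{9}
$$

**Step 2: Reduction of the Competitor.** Form $\theta''$ from $\theta'$ by replacing each pattern with its trace and setting the rates of the deleted variables to zero. By (2), this does not change the right side of (8) for visible $H$. Moreover,

$$
c(\theta'')\le c(\theta')\le c(\theta),
$$

and the first inequality is strict if any variable was deleted.

**Step 3: Descending Induction.** We prove the following statement for $d=J+1,J,\dots,0$.

> $(I_d)$ After relabelling, $\theta$ and $\theta''$ have the same clusters of size at least $d$, in the sense that $G''_k=G_k$ and $w''_k=w_k$. Moreover, $\gamma''_{k,j}=\gamma_{k,j}$ whenever $j\in\mathcal A_k$ and $|G_{k,j}|\ge d$.

Statement $(I_{J+1})$ is vacuous. Assume $(I_{d+1})$, and let $H$ be visible of size $d$.

The sum in (9) involves only clusters of size greater than $d$. It therefore has the same index set and the same $w_k$ for both parameters. For each factor $\gamma_{k,j}^{-1}$ in it, we have $H\preceq G_k-j$, so $H\preceq G_{k,j}$ by (2). By $(I_{d+1})$, this factor is the same for both parameters unless $G_{k,j}=H$. Call the factors with $G_{k,j}=H$ *exceptional*.

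First let $H=G_l$ be a pattern of $\theta$ of size $d$. By separation, there is no exceptional factor, so

$$
W''(G_l)=W(G_l)=w_l>0.
$$

Each of the $c_d(\theta)$ distinct patterns of $\theta$ of size $d$ thus occurs in $\theta''$. The two complexities agree in all entries above $d$, so $c(\theta'')\le c(\theta)$ gives $c_d(\theta'')\le c_d(\theta)$. Consequently, each of these patterns occurs exactly once in $\theta''$, with $w''_l=w_l$, and $\theta''$ has no other cluster of size $d$.

Next let $H=G_{k,j}$ have size $d$, with $j\in\mathcal A_k$. The previous paragraph gives $W''(H)=W(H)$. By separation, $\gamma_{k,j}^{-1}$ is the only exceptional factor. It has the same positive coefficient in both versions of (9), so $\gamma''_{k,j}=\gamma_{k,j}$. This proves $(I_d)$.

By $(I_0)$, the parameters $\theta$ and $\theta''$ have the same patterns and rates. They also have the same weights, since $\omega_k=w_k/\prod_{j\in\mathcal A_k}\gamma_{k,j}$. In particular $c(\theta'')=c(\theta)$, so nothing was deleted in Step 2, and $\theta''=\theta'$. This completes the proof in setting (G).

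**Step 4: Recovery of the Backgrounds in Setting (N).** Fix $j\in[J]$. The patterns $G_{1,j},\dots,G_{K,j}$ are distinct by separation, because $G_{k,j}=G_{k,0}$ when $j\notin\mathcal A_k$. The law of $y_j$ in cluster $l$ is

$$
M_{l,j}=\gamma_{l,j}\,G_l[j]+(1-\gamma_{l,j})F_{l,j},
$$

where the first term is absent if $j\notin\mathcal A_l$.

Since $j\notin V(G_{k,j})$, relation (2) shows that $G_{k,j}\preceq G_l$ if and only if $G_{k,j}\preceq G_{l,j}$. By independence of the activations,

$$
\mathbb P(G_{k,j}\preceq T,\ y_j\in\cdot)=\sum_{l:\,G_{k,j}\preceq G_{l,j}}\ \omega_l\prod_{i\in V(G_{k,j})}\gamma_{l,i}\ \ M_{l,j}.
$$

The left side is identified by Proposition 2.4, and the coefficients are identified by Step 3. The coefficient of $M_{k,j}$ is positive, and every other term has $|G_{l,j}|>|G_{k,j}|$. Descending induction on $|G_{k,j}|$ therefore determines every $M_{k,j}$. This determines $F_{k,j}$ whenever $\gamma_{k,j}<1$. □

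### B.2 Proof of Theorem 3.2: (ii) Implies (iii), and (iii) Implies (i)

*Proof.* Parameters with the same patterns have the same complexity, so (ii) implies (iii).

Now suppose that the patterns are not separated. Start from any weights and from rates equal to $1/2$ on the supports. In each case below, we construct a continuum of distinct pairs $(\omega,\gamma)$ with the same law. Since there are only finitely many relabellings, this contradicts (iii). Backgrounds that are not specified are arbitrary.

**Case 1: A Hidden Variable.** Suppose that $j$ is hidden in $G_k$. In setting (N), choose $F_{k,j}=G_k[j]$. In setting (G), we have $G_k[j]=F_0[j]$, and $j$ is isolated in $F_0$. In both settings, within cluster $k$, the coordinate $y_j$ is independent of the others and has law $G_k[j]$ whether or not it is active. Hence $\gamma_{k,j}$ does not affect (1).

From now on, all $G_k$ are visible, so $G_{k,0}\ne G_{k,j}$ for $j\in\mathcal A_k$. Two kinds of coincidence remain.

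**Case 2: A Hidden Pair.** Suppose that $G_{k,i}=G_{k,j}$ for distinct $i,j\in\mathcal A_k$. This pattern contains neither $i$ nor $j$. Thus $i$ is hidden in $G_k-j$, and $j$ is hidden in $G_k-i$.

In setting (G), both variables have the background marginals and are isolated in $F_0$. In setting (N), choose $F_{k,i}=G_k[i]$ and $F_{k,j}=G_k[j]$. Within cluster $k$, the pair $(y_i,y_j)$ is then independent of the other coordinates, with law

$$
\gamma_{k,i}\gamma_{k,j}\,G_k[\{i,j\}]+(1-\gamma_{k,i}\gamma_{k,j})\,G_k[i]\otimes G_k[j].
$$

Only the product of the two rates affects (1).

**Case 3: A Shared Trace.** Suppose that $G_{k,i}=G_{l,j}=H$, with $k\ne l$, $i\in\mathcal A_k\cup\{0\}$ and $j\in\mathcal A_l\cup\{0\}$. Let $Q_k$ be the law of $y$ given $z=k$ and $i\notin S$. Let $Q_l$ be its law given $z=l$ and $j\notin S$. We first arrange that $Q_k=Q_l$.

In setting (G), hidden coordinates can be moved to the background as in (7). Both laws therefore equal

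$$
2^{-|H|}\sum_{U\subseteq V(H)}H[U]\otimes F_0[U^c].
$$

In setting (N), choose $F_{k,u}=F_{l,u}$ for $u\in V(H)$. For $u\notin V(H)$, let $\alpha_u=G_k[u]$ if $u\in\mathcal A_k\setminus\{i\}$, and $\alpha_u=\mathcal N(0,1)$ otherwise. Define $\beta_u$ in the same way from $(l,j)$, and set

$$
F_{k,u}=\begin{cases}\beta_u,&u\in\mathcal A_k\setminus\{i\},\\ \tfrac12(\alpha_u+\beta_u),&\text{otherwise},\end{cases}
\qquad
F_{l,u}=\begin{cases}\alpha_u,&u\in\mathcal A_l\setminus\{j\},\\ \tfrac12(\alpha_u+\beta_u),&\text{otherwise}.\end{cases}
$$

Under both $Q_k$ and $Q_l$, each coordinate $u\notin V(H)$ is independent of all the others and has law $\tfrac12(\alpha_u+\beta_u)$. The two laws on $V(H)$ also coincide. Thus $Q_k=Q_l=:Q$ in both settings.

Put $\gamma_{k,0}=\gamma_{l,0}=0$. Cluster $k$ contributes

$$
\omega_k\gamma_{k,i}\,U_k+(\omega_k-\omega_k\gamma_{k,i})\,Q
$$

to (1), where $U_k$ is the law of $y$ given $z=k$ and $i\in S$, and the first term is absent if $i=0$. Neither $U_k$ nor $Q$ depends on $\gamma_{k,i}$. The same holds for cluster $l$ with $j$.

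For small $|t|$, replace $(\omega_k,\omega_l)$ by $(\omega_k+t,\omega_l-t)$. Adjust $\gamma_{k,i}$ and $\gamma_{l,j}$ so that the products $\omega_k\gamma_{k,i}$ and $\omega_l\gamma_{l,j}$ stay fixed. The two contributions change by $tQ$ and $-tQ$, so (1) is unchanged. □

### B.3 Proof of Corollary 3.3 (Uniqueness and Minimality)

*Proof.* **Part (i).** The lexicographic order is total. Apply Theorem 3.2(ii) with the parameter of larger or equal complexity in the role of $\theta$.

**Part (ii).** Since $m(G_k)>0$, formula (8) for $\theta'$ and relation (2) give an index $l=\pi(k)$ with $G_k\preceq\tau(G'_l)$. Since $m(\tau(G'_l))>0$, formula (8) for $\theta$ gives $\tau(G'_l)\preceq G_h$ for some $h$. The hypothesis forces $h=k$, so $\tau(G'_{\pi(k)})=G_k$. The $G_k$ are distinct, so $\pi$ is injective.

It follows that (3) is at least as large for $\theta'$ as for $\theta$. Equality requires $\pi$ to be a bijection that preserves the supports. In that case $c(\theta')=c(\theta)$, and Theorem 3.2(ii) applies. □

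### B.4 Proof of Corollary 3.7 (Strong Selection Consistency)

*Proof.* By Kiefer and Wolfowitz (1958), there are constants $C,b>0$, depending only on $J$, such that $\mathbb P(\sqrt n\,D_n(\theta)>r)\le Ce^{-br^2}$ for all $n$ and $r>0$. By the Borel–Cantelli lemma, almost surely $D_n(\theta)\le n^{-1/3}$ for all large $n$. On this event, $c(\hat\theta_n)\le c(\theta)$ eventually, and $P_{\hat\theta_n}\to P_\theta$ weakly.

Parameters in $\Theta_\epsilon$ have at most $1/\epsilon$ clusters, and their finite-dimensional parts range over compact sets. In setting (N), the measure $\epsilon^2\hat F_{k,j}$ is bounded above by the $j$-th marginal of $P_{\hat\theta_n}$. The estimated backgrounds are therefore tight.

Every subsequence thus has a further subsequence along which the number of clusters and the supports are constant, and the parameters converge to some $\theta'\in\Theta_\epsilon$ with those supports. Passing to the limit in (1) gives $P_{\theta'}=P_\theta$. Also $c(\theta')\le c(\theta)$, so $\theta'$ is equivalent to $\theta$ by Theorem 3.2(ii). As this holds for every subsequence, the stated conclusions follow. □

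## C Proof of Theorem 4.1 (Identifiability of the Background)

*Proof.* For a parameter in $\mathcal C$, every subset of a support has positive probability. The set of Gaussian components of $P_\theta$ is therefore

$$
\mathcal Z=\{G_k[S]\otimes F_0[S^c]:\ k\le K,\ S\subseteq\mathcal A_k\}.
$$

By linear independence, any $\theta'\in\mathcal C$ with the same law has the same set $\mathcal Z$.

**Step 1: Resetting One Coordinate.** Let $\theta'$ be such a parameter, and suppose that $a:=F'_0[j]\ne F_0[j]$. Fix $k$, and put $\Psi=G_k\otimes F_0[\mathcal A_k^c]\in\mathcal Z$. Write $\Psi=G'_h[S]\otimes F'_0[S^c]$, and define

$$
\Psi'=G'_h[S\setminus\{j\}]\otimes F'_0[S^c\cup\{j\}].
$$

Then

$$
\Psi'\in\mathcal Z,\qquad \Psi'-j=\Psi-j,\qquad \Psi'[j]=a. \tag{10}
$$

**Step 2: Necessity of (4) in Part (i).** If two diagonal backgrounds differ, they differ in some marginal $j$, so Step 1 applies. Coordinate $j$ is isolated in $\Psi'$. In the notation of Appendix A.2,

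$$
\Psi'=(\Psi-j)\otimes a=\Phi(G_{k,j}\otimes a).
$$

The pattern $G_{k,j}\otimes a$ is visible. For diagonal $F_0$, the recovery rule of Appendix A.2 shows that $\Phi$ is injective on visible patterns. Since $\Psi'\in\mathcal Z$, equation (7) shows that $G_{k,j}\otimes a$ is the trace of a marginal of some $G_l$. This gives (4).

**Step 3: Sufficiency of (4) in Part (i).** Assume (4). Let $F'_0$ be obtained from $F_0$ by replacing its $j$-th factor with $a$. For a Gaussian $\Psi$ on $\mathbb R^J$, put $R_i\Psi=(\Psi-i)\otimes F'_0[i]$.

The set $\mathcal Z$ is stable under $R_i$ for $i\ne j$, since this operation simply deactivates $i$. For $\Psi=G_k[S]\otimes F_0[S^c]$, we have $R_j\Psi=\Phi(H\otimes a)$ with $H=\tau(G_k[S]-j)$. By (2), $H\preceq G_{k,j}$. By (4), $H\otimes a$ is then a marginal of some $G_l$, so $R_j\Psi\in\mathcal Z$. Thus $\mathcal Z$ is stable under every $R_i$.

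For each $\Psi\in\mathcal Z$, form a cluster with pattern $\Psi$, support $[J]$, background $F'_0$, and all rates equal to $1-t$, where $0<t<1$. By stability, its law is

$$
\sum_{\tilde\Psi\in\mathcal Z}B_t(\Psi,\tilde\Psi)\,\tilde\Psi,
$$

where $B_t$ is a stochastic matrix that tends to the identity as $t\to0$.

Let $p$ be the row vector of the weights of $P_\theta$ on $\mathcal Z$, all of which are positive. For small $t$, the vector $\omega'=pB_t^{-1}$ is well defined and positive. Its entries sum to one, because $B_t\mathbf 1=\mathbf 1$. These clusters with the weights $\omega'$ define $\theta'\in\mathcal C$ with $P_{\theta'}=P_\theta$ and $F'_0\ne F_0$.

**Step 4: Part (ii).** Under (b), in any representation $G_l[U]\otimes F_0[U^c]$ of a member of $\mathcal Z$, the set $U$ consists exactly of the coordinates whose marginal differs from that of $F_0$.

Suppose that $a=F'_0[j]\ne F_0[j]$ for some $j$, and fix $k$. By (10), the component $\Psi'$ has $U=\mathcal A_k\cup\{j\}$. Hence $\Psi'[U]\preceq G_l$ for some $l$, and both $G_k-j$ and $a$ are marginals of $G_l$. As $k$ was arbitrary, (5) holds, contrary to the hypothesis.

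The two backgrounds therefore have the same univariate marginals. Now $F'_0\in\mathcal Z$, as the component of $\theta'$ with empty active set. Its set $U$ is empty, so $F'_0=F_0$.

**Step 5: Part (iii).** Assume (a)–(d), and suppose that an alternative $(j,a)$ satisfies (5). By (c), exactly one cluster $l$ has $a\preceq G_l$. For $k\ne l$, the pattern $G_k-j$ is then a common marginal of $G_k$ and $G_l$, so it is empty by (c). By (a), $\mathcal A_k=\{j\}$. By (d), there is at most one such $k$. Thus either $K=1$, or $K=2$ and one support is a singleton. Both cases are excluded in (iii). □
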